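# A short proof of oracle equivalence for sparse bridge estimation

Claude

*Autonomous unpublished manuscript*

Kwon, Kim and Choi proved that the oracle Bridge estimator is, with probability tending to one, both a local and the global minimizer of the sparse Bridge criterion when the number of parameters diverges. We derive both assertions from one identity, obtained by squaring the score equation. At any stationary point, a misplaced coefficient contributes at least a fixed multiple of $\lambda^2$ to this identity, while the noise and the Bridge shrinkage together account for only $o_p(\lambda^2)$. So no coefficient is misplaced. The proof needs no preliminary rate of convergence and no comparison of values of the criterion. It also works under weaker conditions and shows that there is no other stationary point.

AMS 2000 subject classifications: Primary 62J05; secondary 62J07.

Keywords and phrases: Bridge, Diverging number of parameters, Global optimality, Oracle property, Stationary point.

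## 1. INTRODUCTION

We work with the linear model

$$\mathbf y=\mathbf X\boldsymbol\beta^*+\boldsymbol\varepsilon,$$

in which $\mathbf X=(X_1,\ldots,X_p)$ is a nonrandom $n\times p$ matrix with $p<n$. The variables are ordered so that $\beta_j^*\ne0$ exactly for $j\le q$, where $q\ge1$. Put $\mathcal L(\boldsymbol\beta)=\|\mathbf y-\mathbf X\boldsymbol\beta\|_2^2/2n$. For $\nu\ge1$ and $\gamma>0$, applying the Bridge method [5] to the relevant variables alone gives the oracle Bridge estimator

$$\hat{\boldsymbol\beta}^{oB,\gamma}=\arg\min_{\beta_j=0,\ j>q}\big\{\mathcal L(\boldsymbol\beta)+\gamma\|\boldsymbol\beta\|_\nu^\nu\big\}.\tag{1}$$

Kwon, Kim and Choi [10] modified the Bridge penalty near the origin so that its initial slope is a second tuning parameter $\lambda$. Their main result, Theorem 3.3 of [10], says that the resulting sparse Bridge estimator equals (1) with probability tending to one.

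Results of this kind go back to the oracle property of the smoothly clipped absolute deviation (Scad) penalty [2, 3]. One route to them starts from the oracle estimator and verifies that it is optimal. It is taken in [8] for the Scad, and in [10], which contains the only proof we know for the sparse Bridge penalty. That proof has four parts: a risk bound for (1), bounds on the coefficients and scores of (1), a sufficient condition for a local minimum, and a separate global comparison of values of the criterion.

A second route starts from the global minimizer, proves its consistency, sharpens the rate, and then eliminates the irrelevant variables [6, 7]. The Scad version [7] assumes that the smallest signal is of larger order than $q^{1/2}\lambda$, whereas [10] only asks for larger order than $\lambda$.

A third route identifies all local minimizers or stationary points. Kim and Kwon [9] give conditions under which the oracle least squares estimator is the unique local minimizer for penalties such as the Scad, and theirs is the closest conclusion to ours. The results of [4, 11, 14] on local solutions allow $p>n$, but they bound the concavity of the penalty by an eigenvalue-type constant of the design. No such bound is assumed in [10].

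We take the third route and complete it with a single inequality, which excludes false positives and missed signals together. Its ingredients have precedents. Selected variables are counted through their scores and an upper eigenvalue bound in [1, 14, 15], with projected noise entering in [14, 15]. Missed signals are counted through the estimation error in [13]. Expanding a square and controlling the cross term by monotonicity is Minty's device [12]. Our contribution is to observe that one such expansion, centered at $\boldsymbol\beta^*$, does both counts and so proves the whole theorem.

Section 2 recalls the estimator, Section 3 states the results, and Section 4 comments on the argument. The proofs are in the Appendix and use no result from the works cited.

## 2. SPARSE BRIDGE ESTIMATION

### 2.1 Definition

Fix $\nu\ge1$ and $a\ge1$. Let $\lambda>\gamma>0$ and $t_0=a(\lambda-\gamma)$, and require $\lambda\ge\gamma\nu t_0^{\nu-1}$ as in [10]. The sparse Bridge penalty is given by $J^{\gamma,\lambda}(0)=0$ and the continuous derivative

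$$\nabla J^{\gamma,\lambda}(t)=\begin{cases}\lambda-(\lambda-\gamma\nu t_0^{\nu-1})(t/t_0)^\nu,&0<t<t_0,\\ \gamma\nu t^{\nu-1},&t\ge t_0.\end{cases}$$

(The case $\lambda=\gamma$ is also allowed in [10], but the hypotheses of the theorem exclude it for large $n$.) This derivative is nonnegative, and since $\nu\ge1$,

$$\lambda(1-t/t_0)\le\nabla J^{\gamma,\lambda}(t)\le\lambda,\qquad 0<t<t_0.\tag{2}$$

The sparse Bridge estimator minimizes

$$\mathcal Q^{sB,\gamma,\lambda}(\boldsymbol\beta)=\mathcal L(\boldsymbol\beta)+\sum_{j=1}^pJ^{\gamma,\lambda}(|\beta_j|).\tag{3}$$

If $\mathbf X$ has rank $p$, then (3) is continuous and tends to infinity with $\|\boldsymbol\beta\|_2$, so a global minimizer exists. In that case the problem (1) is strictly convex and has exactly one solution.

### 2.2 Stationary points

Write $S_j(\boldsymbol\beta)=X_j'(\mathbf y-\mathbf X\boldsymbol\beta)/n$ for the $j$th score. We call $\boldsymbol\beta$ *stationary* if, for every $j$,

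$$\begin{cases}S_j(\boldsymbol\beta)=\operatorname{sign}(\beta_j)\nabla J^{\gamma,\lambda}(|\beta_j|),&\beta_j\ne0,\\ |S_j(\boldsymbol\beta)|\le\lambda,&\beta_j=0.\end{cases}\tag{4}$$

This says that the directional derivatives of (3) are nonnegative in both directions along each coordinate axis. Hence every member of $\Omega^{sB,\gamma,\lambda}$, the set of local minimizers of (3), is stationary.

## 3. THEORETICAL PROPERTIES

The errors $\varepsilon_i$ are independent and identically distributed, with mean zero and variance $\sigma_0^2<\infty$. The quantities $p,q,\boldsymbol\beta^*,\lambda,\gamma$ may depend on $n$. Let $\rho_n\le\tau_n$ be the extreme eigenvalues of $\boldsymbol\Sigma=\mathbf X'\mathbf X/n$, and let $\Pi$ be the orthogonal projection onto the column space of $\mathbf X$. The main theorem of [10] assumes the following, for positive constants $\rho_0,\tau_0,b_0,d_0$ and $c_0<1$:

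(*A*1) $\rho_0<\rho_n\le\tau_n\le\tau_0$ for every $n$.

(*A*2) $\max_{j\le p}\|X_j\|_2^2/n\le b_0$ for every $n$.

(*A*3) $\log p/\log n\to c_0$.

(*A*4) $\max_{j\le q}|\beta_j^*|<d_0$ for every $n$.

We need only (*A*1) and (*A*4).

### 3.1 Finite sample uniqueness of the stationary point

The first result is deterministic. Set

$$g=\gamma\nu d_0^{\nu-1},\qquad\kappa=\min\{\rho_0/16,\ 1/(4\tau_0)\}.$$

**Theorem 3.1.** *Let* (*A*1) *and* (*A*4) *hold, with $\gamma\le\lambda/2$ and $\min_{j\le q}|\beta_j^*|\ge(a+3/\rho_0)\lambda$. If*

$$\|\Pi\boldsymbol\varepsilon\|_2^2/n+qg^2/\rho_0<\kappa\lambda^2,\tag{5}$$

*then $\hat{\boldsymbol\beta}^{oB,\gamma}$ is the unique stationary point, the unique local minimizer and the unique global minimizer of* (3).

The theorem places no restriction on $a\rho_0$, so it covers nonconvex criteria.

### 3.2 Asymptotic equivalence with the oracle Bridge estimator

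Markov's inequality turns Theorem 3.1 into the main result.

**Theorem 3.2.** *Let* (*A*1) *and* (*A*4) *hold, and suppose that, as $n\to\infty$,*

$$(n/p)^{1/2}\lambda\to\infty,\qquad\min_{j\le q}|\beta_j^*|/\lambda\to\infty,\qquad q^{1/2}\gamma/\lambda\to0.\tag{6}$$

*Then*

(a) (Local optimality and uniqueness) $\mathbf P\big(\Omega^{sB,\gamma,\lambda}=\{\hat{\boldsymbol\beta}^{oB,\gamma}\}\big)\to1$,

(b) (Global optimality) $\mathbf P\big(\hat{\boldsymbol\beta}^{oB,\gamma}=\arg\min_{\boldsymbol\beta}\mathcal Q^{sB,\gamma,\lambda}(\boldsymbol\beta)\big)\to1$.

**Remark 1.** Theorem 3.3 of [10] asserts (b) and $\mathbf P(\hat{\boldsymbol\beta}^{oB,\gamma}\in\Omega^{sB,\gamma,\lambda})\to1$. It assumes (*A*1)–(*A*4), $\lambda\to0$, $\gamma\to0$, the first two limits in (6), and

$$(\gamma/\lambda)\,q^{1/2+\{(\nu-2)/2\nu\}I(\nu\ge2)}\to0.$$

The exponent of $q$ is at least $1/2$, so this implies the third limit in (6). Theorem 3.2 therefore contains that theorem for every $\nu\ge1$. Its condition on $\gamma$ is strictly weaker when $\nu>2$ and $q\to\infty$.

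## 4. CONCLUDING REMARK

The argument never estimates the error of the oracle Bridge estimator, which enters only at the end through its first-order equations. Local and global optimality need no separate verification, because a global minimizer exists and there is only one stationary point. The same fact supplies, for $p<n$, uniqueness conditions of the kind asked for in Section 5 of [10]. Under the conditions of Theorem 3.1, any algorithm that returns a solution of (4) returns (1), whatever its starting value. The proof inverts $\boldsymbol\Sigma$, and we make no claim for $p>n$.

## APPENDIX

*Proof of Theorem 3.1.* Let $\boldsymbol\beta$ be stationary. Put $\mathbf u=\boldsymbol\beta-\boldsymbol\beta^*$, $S_j=S_j(\boldsymbol\beta)$ and $\mathbf S=(S_1,\ldots,S_p)'$. Applying $\Pi=\mathbf X\boldsymbol\Sigma^{-1}\mathbf X'/n$ to $\boldsymbol\varepsilon=\mathbf X\mathbf u+(\mathbf y-\mathbf X\boldsymbol\beta)$ gives $\Pi\boldsymbol\varepsilon=\mathbf X(\mathbf u+\boldsymbol\Sigma^{-1}\mathbf S)$. Taking squared norms and using (*A*1),

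$$\|\Pi\boldsymbol\varepsilon\|_2^2/n=\mathbf u'\boldsymbol\Sigma\mathbf u+2\mathbf u'\mathbf S+\mathbf S'\boldsymbol\Sigma^{-1}\mathbf S\ \ge\ \sum_{j=1}^pT_j,\tag{7}$$

where

$$T_j=\rho_0u_j^2+2u_jS_j+S_j^2/\tau_0.$$

Call $j$ *misplaced* if $j\le q$ and $|\beta_j|<t_0$, or if $j>q$ and $\beta_j\ne0$. We bound each $T_j$ using (2), (4) and $\lambda/2\le t_0\le a\lambda$.

(i) Let $j\le q$ and $|\beta_j|\ge t_0$. Then $S_j=\phi(\beta_j)$, where $\phi(t)=\gamma\nu|t|^{\nu-1}\operatorname{sign}(t)$ is nondecreasing. So $u_jS_j\ge u_j\phi(\beta_j^*)\ge-g|u_j|$ by (*A*4), and

$$T_j\ge\rho_0u_j^2-2g|u_j|\ge-g^2/\rho_0.$$

(ii) Let $j\le q$ and $|\beta_j|<t_0$. Then $|S_j|\le\lambda$ and $|u_j|\ge|\beta_j^*|-a\lambda\ge3\lambda/\rho_0$. Since $\rho_0<\tau_0$,

$$T_j\ge|u_j|(\rho_0|u_j|-2\lambda)\ge3\lambda^2/\rho_0\ge\kappa\lambda^2.$$

(iii) Let $j>q$. Then $u_j=\beta_j$, so $u_jS_j\ge0$ and

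$$T_j\ge\rho_0u_j^2+S_j^2/\tau_0\ge0.$$

If $\beta_j\ne0$, then either $|u_j|\ge\lambda/4$, or $0<|\beta_j|<t_0/2$ and so $|S_j|\ge\lambda/2$. In both cases $T_j\ge\kappa\lambda^2$.

If any index were misplaced, (7) would give $\|\Pi\boldsymbol\varepsilon\|_2^2/n\ge\kappa\lambda^2-qg^2/\rho_0$, contrary to (5). Thus $\beta_j=0$ for $j>q$, while $\beta_j\ne0$ and $S_j=\phi(\beta_j)$ for $j\le q$. So $\boldsymbol\beta$ is feasible for the strictly convex problem (1), and the gradient of its objective in the $q$ free coordinates vanishes at $\boldsymbol\beta$. Hence $\boldsymbol\beta=\hat{\boldsymbol\beta}^{oB,\gamma}$.

Since (3) has a global minimizer and every local minimizer is stationary, all three assertions follow. □

*Proof of Theorem 3.2.* By (6) and $q\ge1$, we have $\gamma\le\lambda/2$ and $\min_{j\le q}|\beta_j^*|\ge(a+3/\rho_0)\lambda$ for all large $n$. Also $E\|\Pi\boldsymbol\varepsilon\|_2^2=\sigma_0^2\operatorname{trace}(\Pi)=\sigma_0^2p$. By Markov's inequality, (5) fails with probability at most

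$$\frac1\kappa\left(\frac{\sigma_0^2\,p}{n\lambda^2}+\frac{\nu^2d_0^{2(\nu-1)}}{\rho_0}\cdot\frac{q\gamma^2}{\lambda^2}\right),$$

which tends to zero by (6). Theorem 3.1 now gives (a) and (b). □
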